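# How much noise mismatch survey propagation can absorb in CDMA with an exponential power profile

Claude

*Autonomous unpublished manuscript*

A multiuser detector for code division multiple access (CDMA) estimates the bits of many users from a noisy superposition of their spreading codes. A Bayesian detector needs the noise variance for this task, and the value $\sigma^2$ that it assumes may differ from the true value $\sigma_0^2$. For iterative detectors, the resulting damage is measured by the variance $\tau^2$ of the noise and residual interference seen by a single user. We call $\tau^2/\sigma_0^2$ the *loss*.

The detector based on belief propagation (BP) becomes unstable when $\sigma$ is too small [1]. This led Kabashima to a detector based on survey propagation (SP), which incorporates one step of replica symmetry breaking (RSB) [2]. Related algorithms were later shown to follow the 1RSB equations, and were found numerically to improve on BP under mismatch [3, 4]. A version with several RSB steps was proposed in [5], where the number of steps needed for a given mismatch is raised as an open question. First-order algorithms cannot outperform correctly specified BP for Gaussian codes [6], but this bound depends neither on the mismatch nor on the number of steps. To our knowledge, no estimate of how much mismatch an RSB step can absorb has been proved.

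Here we construct a system for which such an estimate is sharp up to absolute constants. Its user powers decay exponentially, at a particular rate, over a sufficiently wide range. On this system, $r$-step SP with Parisi parameters in $(0,1]$ has $r+1$ effective noise levels. *Its loss in decibels is, up to a bounded error, the distance from $\sigma_0^2$ to the nearest of these levels.* The statement concerns the macroscopic recursion of the algorithm. The lower bound holds for the upper limit of every trajectory. The upper bound holds at every fixed point at which no collapsed survey tends to reopen, and such fixed points always exist. In contrast, the error of exact marginalization on the same system stays of order $\sigma_0^2$ for all $\sigma\le\sigma_0$.

Consider a synchronous system with spreading factor $N$ and $K=\lfloor 2N\ln R\rfloor$ users, where $R>1$ is fixed as $N\to\infty$:
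$$
y_\mu=\frac1{\sqrt N}\sum_{k=1}^K s_{\mu k}a_kb_k^0+\sigma_0\xi_\mu,\qquad a_k=Re^{-k/N}. \tag{1}
$$
The chips $s_{\mu k}$ and bits $b^0_k$ are independent uniform signs, and the $\xi_\mu$ are independent standard Gaussians. We write $S=(s_{\mu k}/\sqrt N)$. The measure $N^{-1}\sum_k\delta_{a_k}$ tends to $da/a$ on $[1/R,R]$.

Unequal powers are a standard aid to iterative cancellation [7, 8]. The rate in (1) is chosen so that, for $R=\infty$, hard decisions exactly reproduce the interference they receive: $\int_0^\infty 4aQ(a/\tau)\,da=\tau^2$. Here $Q$ is the tail function of a standard Gaussian $z$, whose density we denote by $\varphi$.

The $r$-step detector has parameters $\sigma>0$ and $1=x_0\ge x_1\ge\dots\ge x_r>0$. Given variances $V_0,\dots,V_r\ge0$, put $A_j=\sigma^2+\sum_{i\le j}x_iV_i$ and $A=A_r$. For $j\ge1$ put $\delta_j=V_j/(A_{j-1}A_j)$, and define
$$
\Psi_0(a,\theta)=\ln\cosh a\theta,\qquad \Psi_j(a,\theta)=\frac1{x_j}\ln\mathbb E\,e^{x_j\Psi_{j-1}(a,\theta+\sqrt{\delta_j}z)}. \tag{2}
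$$
The survey is the Markov chain $\theta_r,\dots,\theta_0$ in which $\theta_{j-1}$ has the law $\mathcal N(\theta_j,\delta_j)$ reweighted by $e^{x_j\Psi_{j-1}}$. Let $f_j=a^{-1}\partial_\theta\Psi_j(a,\theta_j)$ and $f_{-1}^2=1$. Starting from $\mathbf m^0=0$, $\mathbf p^0=\mathbf y$ and any $V^0$, the update is
$$
\begin{aligned}
\boldsymbol\theta^n&=(S^{\mathsf T}\mathbf p^n+\mathbf a\circ\mathbf m^n)/A^n,\qquad m_k^{n+1}=f_r(a_k,\theta_k^n),\\
V_j^{n+1}&=N^{-1}\textstyle\sum_k a_k^2\,\mathbb E[f_{j-1}^2-f_j^2\mid\theta_r=\theta_k^n],\\
\mathbf p^{n+1}&=\mathbf y-S(\mathbf a\circ\mathbf m^{n+1})+\mathbf p^n(A^{n+1}-\sigma^2)/A^n,
\end{aligned} \tag{3}
$$
where $\circ$ is the entrywise product. The case $r=0$ is BP. For $r=1$ and unit powers, (3) is the algorithm of [2], with $V_0=\beta(1-Q_1)$, $V_1=\beta(Q_1-Q_0)$ and $\Delta=\sigma^4\delta_1$. (The last factor is printed as $\sigma^2$ in [2]. We use the normalization required by the 1RSB equations.)

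The macroscopic recursion for (3) is the natural iteration of the $r$-step saddle point equations. With $\theta_r=(a+\tau z)/A$, and with primes denoting the next state, it reads
$$
\tau'^2=\sigma_0^2+\int_{1/R}^R a\,\mathbb E(1-f_r)^2\,da,\qquad V_j'=\int_{1/R}^R a\,\mathbb E(f_{j-1}^2-f_j^2)\,da. \tag{4}
$$
For Gaussian codes and fixed $n$, state evolution shows that the empirical law of $(a_k,b_k^0,A^n\theta_k^n)$ tends to that of $(a,b,ab+\tau_nz)$ [9]. The same holds for binary codes when the limiting covariance matrices of the iterates are nonsingular [10]. A user of amplitude $a$ then has error probability $Q(a/\tau_n)$. Our theorem concerns (4) itself, and its proof does not use these results.

For $j\ge1$, the ratio $V_j'/V_j$ extends continuously to $V_j=0$. Borrowing a term from population dynamics [11], we call a fixed point *saturated* if all these ratios are at most one. This is automatic for those $j$ with $V_j>0$. For $r=1$ and $V_1=0$ it is the de Almeida–Thouless stability condition. Define the effective noise levels and their mismatch by
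$$
\nu_j=\frac{\sigma^2}{x_j},\qquad \Lambda=\min_{0\le j\le r}\max\Big\{\frac{\nu_j}{\sigma_0^2},\frac{\sigma_0^2}{\nu_j}\Big\}.
$$

**Theorem.** *There are absolute constants $c,C>0$ such that the following holds for any $r\ge0$, $(x_j)$ and $\sigma,\sigma_0>0$, once $R$ exceeds a value depending on these parameters.*

*(a) Every trajectory of (4) satisfies $\limsup_{n\to\infty}\tau_n^2\ge c\Lambda\sigma_0^2$.*

*(b) Saturated fixed points exist, and each satisfies $\tau^2\le C\Lambda\sigma_0^2$. If a trajectory with $V_1^0,\dots,V_r^0>0$ converges, its limit is saturated.*

For $\sigma\ll\sigma_0$, BP therefore loses a factor of order $\sigma_0^2/\sigma^2$ at its fixed points. SP with the same $\sigma$ and $x_1=\sigma^2/\sigma_0^2$ has bounded loss at its saturated fixed points.

Suppose instead that $\sigma_0^2$ is only known to lie in a window of $w$ decibels. Any $r+1$ levels leave some point of the window at distance at least $w/(2r+2)$, and equally spaced levels attain this value. Hence, as $R\to\infty$ with the other parameters fixed, the best worst-case loss at saturated fixed points is
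$$
\frac{w}{2(r+1)}+O(1)\ \text{ decibels},
$$
with an absolute $O(1)$. By (a), trajectories that fail to converge do no better in the upper limit. Thus the detector of [2] halves the worst-case loss of BP in decibels, and no choice of its parameters gains more. A bounded loss requires a number of steps proportional to $w$.

When the noise is underestimated, this loss is caused by the approximation. The power-weighted error rate associated with (4) is $\int_{1/R}^RaQ(a/\tau)\,da$, which tends to $\tau^2/4$ as $R\to\infty$. The exact maximizer of posterior marginals (MPM) does better.

**Proposition.** *Let $\hat{\mathbf b}$ be the exact MPM estimate for (1), computed with any $0<\sigma\le\sigma_0$. For every $R>1$,*
$$
\limsup_{N\to\infty}\frac1N\sum_ka_k^2\,\mathbb P(\hat b_k\ne b_k^0)\le C\sigma_0^2,
$$
*where $C$ is an absolute constant.*

We first prove the theorem for $R=\infty$, then pass to finite $R$, and finally prove the proposition. The symbols $\lesssim$, $\gtrsim$, $c$ and $C$ refer to absolute constants.

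We use the standard diffusion form of the Parisi recursion [12]. Fix a state $(\tau^2,V)$, measure $a$ in units of $\tau$, and write $\theta=\tau v/A$. Put
$$
\rho=\sigma^2/A,\qquad u_j=x_j\tau^2/A=\rho\tau^2/\nu_j,\qquad \Theta=\tau^2+\textstyle\sum_{j=0}^rV_j .
$$
Divide $[0,\infty)$ into consecutive half-open intervals $I_r,\dots,I_1,I_0$, where $I_j$ has length $A^2\delta_j/\tau^2$ for $j\ge1$ and may be empty. Let $t_j$ be the left endpoint of $I_j$, and put $T=t_0$. The function $u(t)$ equal to $u_j$ on $I_j$ is nondecreasing. Set $\zeta(t)=\int_0^tu$ and $\alpha=1+\zeta$. Since $x_j\delta_j=1/A_{j-1}-1/A_j$,
$$
\alpha_j:=\alpha(t_j)=\frac A{A_j},\qquad V_j=\tau^2\int_{I_j}\frac{dt}{\alpha^2}\quad(j\ge1),\qquad A_0=\tau^2\int_{I_0}\frac{dt}{\alpha^2}. \tag{5}
$$

For each $a$, define $m(t,v)$ and a diffusion $X$ by
$$
m_t+\tfrac12m_{vv}+u(t)\,a\,m\,m_v=0,\qquad dX_t=u(t)\,a\,m(t,X_t)\,dt+dB_t, \tag{6}
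$$
with $m=\tanh(u_0av)$ for $t\ge T$ and $X_0=a+z$. Then $(X_{t_j})$ is the rescaled survey, $m(t_j,X_{t_j})=f_j$, and $m(t,X_t)$ is a martingale. The function $m$ is odd and increasing in $v$. We write $P_h$ for convolution with $\mathcal N(0,h)$ and $\vartheta$ for the first zero of $X$.

**Lemma 1.** *For $v\ge0$ and $h\ge0$,*
$$
P_h[\tanh(u(t+h)a\,\cdot)](v)\le m(t,v)\le\tanh(u_0av),\qquad m(0,v)\le\mathbb P\big(|B_h|\le v+a\zeta(h)\big), \tag{7}
$$
$$
m_v(t,v)\lesssim h^{-1/2}+aU\quad\text{if }u\le U\text{ on }[t,t+h), \tag{8}
$$
$$
\partial_am(0,v)\ge\mathbb E\Big[\int_0^{T\wedge\vartheta}u\,m\,m_v\,dt\ \Big|\ X_0=v\Big]\ge0. \tag{9}
$$

*Proof.* On $v\ge0$ we have $mm_v\ge0$ and $m(t,0)=0$. By the comparison principle, the solution there increases with $u$ and with its terminal value. The function $\tanh(Uav)$ is a stationary solution for $u\equiv U$. Comparing with $U=u_0$ gives the first upper bound. Comparing with $U=u(t+h)$ after time $t+h$, and with $u=0$ before it, gives the lower bound. The last bound in (7) follows from $m(0,v)\le\mathbb P(\vartheta>h\mid X_0=v)$ and the reflection principle.

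For (8), couple two copies of $X$ by reflection. Half their distance is a Brownian motion with drift at most $aU$. Started from $d$, it avoids zero for time $h$ with probability $\lesssim d(h^{-1/2}+aU)$. Since $|m|\le1$, (8) follows.

Finally, $\partial_am$ solves the backward equation of $X$ with potential $uam_v\ge0$ and source $umm_v$. It vanishes at $v=0$ and is nonnegative at time $T$. The Feynman–Kac formula gives (9). ∎

Write $\langle\cdot\rangle=\int_0^\infty a\,\mathbb E(\cdot)\,da$, with functions evaluated at $(t,X_t)$, and define
$$
\mathcal E(t)=\langle(1-m)^2\rangle,\quad W(t)=\langle1-m^2\rangle,\quad G(t)=\langle m_v^2\rangle,\quad g(t)=\int_0^\infty\mathbb E\,m_v\,da .
$$
The sum $D=\mathcal E+W=2\langle1-m\rangle$ does not depend on $t$. For every $h\ge0$,
$$
D\le1+h+\min\{u(h)^{-1},u(h)^{-2}\}. \tag{10}
$$
To see this, put $q=1+h$ and $U=u(h)$. The law of $X_0$ gives $v>0$ more weight than $-v$, so (7) yields $\mathbb Em\ge\mathbb E\tanh(Ua(a+\sqrt q\,z))$. Using $\int_0^\infty2\varphi(s/a-a)\,da=e^{s-|s|}$, we obtain
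$$
D\le q\int_{\mathbb R} e^{s-|s|}(1-\tanh qUs)\,ds=q+q\int_0^\infty(1-e^{-2s})(1-\tanh qUs)\,ds .
$$
The last integrand is at most $2\min(1,2s)e^{-2qUs}$, which proves (10).

Itô's formula gives $\dot{\mathcal E}=-\dot W=G$ and $\dot g=-uG$, and we have $g(T)=u_0W(T)$. Put $\chi_j=\alpha_jg(t_j)$, $\chi=\chi_r=g(0)$ and $\varepsilon=1-\chi$. Then (4) implies
$$
\tau'^2=\sigma_0^2+\tau^2\mathcal E(0),\quad V_j'=\tau^2\int_{I_j}G\ \ (j\ge1),\quad \Theta'=\sigma_0^2+\tau^2D,\quad A_j'=\sigma^2+\chi_jA_j. \tag{11}
$$

As $a$ runs from $0$ to $\infty$, $\mathbb Em(0,a+z)$ runs from $0$ to $1$. Its total derivative is $\mathbb E\,m_v+\mathbb E\,\partial_am$. Hence
$$
\varepsilon=\int_0^\infty\!\!\int_0^\infty\partial_am(0,v)\,[\varphi(v-a)-\varphi(v+a)]\,dv\,da\ \ge\ \int_0^\infty ae^{-a^2/2}\,d\kappa(a), \tag{12}
$$
where $\kappa(a)=\mathbb E\,zm(0,z)=\mathbb E\,m_v(0,z)$ is increasing. The inequality uses (9) and $\sinh av\ge av$.

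The next identity expresses the scale invariance of the profile. It plays the role of the area formula for the minimum mean square error [13], but it holds for arbitrary mismatched parameters. Put $c_j=1/x_{j+1}-1/x_j\ge0$.

**Lemma 2.** *For every state,*
$$
\tau'^2=\sigma_0^2+\chi\tau^2+A(\ln2-\chi)-A\sum_{j<r}c_j(\chi-\chi_j). \tag{13}
$$

*Proof.* Let $\Psi(v)$ be $\Psi_r$ in the rescaled variables, and put $F(a)=\mathbb E\Psi(a+z)$. By (2), $\Psi_v=u_0am(0,v)$ and $\partial_a\Psi=u_0\mathbb E[X_Tm(T,X_T)\mid X_0=v]$. Apply Itô's formula to $X_tm(t,X_t)$, and Gaussian integration by parts at $t=0$. This gives
$$
\frac1{u_0}\frac{dF}{da}=2a\,\mathbb Em+\mathbb Em_v(0,X_0)+\int_0^T\mathbb E(m_v+uam^2)\,dt .
$$
Letting $v\to\infty$ in (2) shows that
$$
\Psi(v)=u_0av+\tfrac12u_0a^2\zeta(T)-\ln2+u_0a\int_v^\infty(1-m(0,s))\,ds .
$$
By (7), the mean of the last term at $v=a+z$ tends to zero as $a\to\infty$. Thus $F(a)-u_0a^2(1+\zeta(T)/2)$ runs from $0$ to $-\ln2$. Integrating its derivative gives
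$$
D=\chi+\frac{\ln2}{u_0}+\int_0^T(g-uW)\,dt .
$$
On $I_j$, the integrand is the derivative of $\alpha g/u_j-\alpha W$. Also $\alpha(T)W(T)=\chi_0/u_0$. Therefore
$$
\mathcal E(0)=\chi+\frac{\ln2-\chi_0}{u_0}-\sum_{j\ge1}\frac{\chi_j-\chi_{j-1}}{u_j}.
$$
Multiply by $\tau^2$, use $\tau^2/u_j=A/x_j$, and sum by parts. ∎

**Lemma 3.** *There is an absolute constant $H$ such that every state which is the image of another state satisfies $\sigma_0^2\le\tau^2$ and $\sigma^2+\Theta+\Theta'\lesssim\tau^2$, as well as*
$$
\chi\gtrsim1,\qquad \frac1{u(H)}\lesssim\varepsilon\lesssim\frac1{u(h)}+\zeta(h)\quad(0\le h\le H). \tag{14}
$$

*Proof.* First consider an arbitrary state. We have $\mathcal E(0)\ge\int_0^\infty aQ(a)\,da=1/4$. If $\lambda^2\ge\mathcal E(0)$ and $a_1=5\lambda$, then
$$
m(0,v)\ge\tfrac12\qquad\text{for }a,v\ge a_1. \tag{15}
$$
Otherwise monotonicity would give $m(0,v)<1/2$ for all $a,v\le a_1$, and hence $\mathcal E(0)\ge a_1^2/16>\lambda^2$.

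Take $\lambda^2=\mathcal E(0)$. Comparing (15) with (8) for $h=C\lambda^2$ and $C$ large shows that $u(h)\gtrsim\lambda^{-2}$. Then (10) gives $D\lesssim\lambda^2$. Moreover, $\sigma^2\le A=\tau^2/u_0\lesssim\lambda^2\tau^2$. Thus $\Theta'+\sigma^2\lesssim\tau'^2$.

Next choose $h$ with $\alpha(h)=2$. Then $1/u(h)\le h\le4\int_0^\infty\alpha^{-2}$. By (5) and (10), $\Theta'\le\sigma_0^2+8(\Theta+\sigma^2)$. These two estimates prove the first assertions.

For an image state we may therefore take $a_1$ in (15) to be an absolute constant. This gives $\kappa(a_1)\gtrsim1$. It also gives $\chi\gtrsim1$, by integrating $m_v$ over $a\in[a_1,a_1+1]$ and $v\in[0,a_1]$. By (8), $\kappa(a)\lesssim H^{-1/2}+au(H)$. For a large $H$ and a small $c$, we get $\kappa(a_2)\le\kappa(a_1)/2$ at $a_2=c/u(H)$. Restricting (12) to $[a_2,a_1]$ proves $\varepsilon\gtrsim1/u(H)$.

For the upper bound we may assume $U=u(h)\ge1$. Integration by parts gives $\chi=\int_0^\infty\!\int_0^\infty m(0,v)k(a,v)\,dv\,da$, where
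$$
k=-\partial_v[\varphi(v-a)+\varphi(v+a)],\qquad |k|\lesssim\min(v,1)\,e^{-(v-a)^2/4}.
$$
With $P_h\operatorname{sgn}$ in place of $m$, this integral equals $1$. By (7),
$$
|m(0,v)-P_h\operatorname{sgn}(v)|\le P_h[\operatorname{sgn}-\tanh(Ua\,\cdot)](v)+\mathbb P\big(v<|B_h|\le v+a\zeta(h)\big).
$$
The second term contributes at most $C\zeta(h)\,\mathbb E\int_0^\infty ae^{-(a-|B_h|)_+^2/4}da\lesssim\zeta(h)$.

For the first term, let $p_h(s,v)$ be the heat kernel killed at zero. The measure $(v/s)p_h(s,v)\,dv$ is the law at time $h$ of the modulus of a three-dimensional Brownian motion started at distance $s$ from the origin. It has Gaussian tails about $s$, so for $h\le H$,
$$
\int_0^\infty p_h(s,v)|k(a,v)|\,dv\lesssim se^{-c(s-a)^2}
$$
with some $c\le1/2$. The first term therefore contributes at most
$$
C\iint se^{-c(s-a)^2-2Uas}\,da\,ds\le C\iint se^{-cs^2-Uas}\,da\,ds\lesssim\frac1U .\qquad∎
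$$

We record two consequences for image states. Since $\alpha(T)\le1/\rho$ and $A=\tau^2/u_0\le\tau^2/u(H)$, (14) gives
$$
T-t\le\frac1{\rho\,u(t)},\qquad \rho T\lesssim\rho+\varepsilon,\qquad A\lesssim\varepsilon\tau^2. \tag{16}
$$
Also, for increasing $\psi$ with $\psi(1)=0$, summation by parts gives
$$
\sum_{j<r}c_j\psi(\alpha_j)=\sum_{j\ge1}\Big(\frac1{x_j}-1\Big)\big(\psi(\alpha_{j-1})-\psi(\alpha_j)\big)\le u_0\int_0^T\frac{d\psi}{d\alpha}\,dt. \tag{17}
$$

*Proof of (a) for $R=\infty$.* Suppose that a trajectory has $\tau_n^2\le\eta\Lambda\sigma_0^2$ for all $n$, where $\eta$ is a small absolute constant. We construct a bounded quantity that increases by a fixed amount at each update. After discarding the first state, Lemma 3 applies. In particular, $A$ and $\Theta$ are bounded along the trajectory.

If $\sigma>\sigma_0$, then $\Lambda\sigma_0^2=\sigma^2\lesssim\tau^2$, a contradiction. Otherwise let $J$ be the largest index with $\nu_J\le\sigma_0^2$, and put $\nu=\nu_J$ and $h=t_J$. By the definition of $\Lambda$,
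$$
\nu\tau^2\le\eta\sigma_0^4,\qquad u\le\eta\rho\ \text{ on }[0,h),\qquad u(h)\ge\rho\tau^2/\nu .
$$
Since $u(H)\gtrsim1$ by (14), we have $h\le H$. Hence
$$
\zeta(h)\lesssim\eta\rho,\qquad \varepsilon\lesssim\frac{\nu}{\rho\tau^2}+\eta\rho. \tag{18}
$$

We first bound $Y=\rho\Theta$. By (5), $\Theta\ge\tau^2(1+h-2h\zeta(h))$. Thus (10) and (11) give
$$
\Theta'\le\Theta+\sigma_0^2+\nu/\rho+C\eta\rho\tau^2 .
$$
Also $A'/A=\chi+\rho\ge\chi(1+\rho)$, so $\ln(A'/A)\ge\rho/2-C\varepsilon$. Combining these with (18) and $\Theta\lesssim\tau^2$,
$$
\ln\frac{Y'}Y\le-\rho\Big(\frac12-\frac{\sigma_0^2}Y-C\eta\frac{\sigma_0^4}{Y^2}-C\eta\Big).
$$
This is at most $-\rho/4$ when $Y\ge8\sigma_0^2$, and $\rho$ is bounded below along the trajectory. In all cases $Y'\lesssim Y$, by Lemma 3. So $\rho\tau^2\lesssim\sigma_0^2$ from some time on, and we restrict attention to these times.

Now define
$$
\mathcal L=\tau^2+A\sum_{j<r}c_j\ln\alpha_j .
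$$
Put $\gamma_j=A_j'/A_j=\chi_j+\sigma^2/A_j$, so that $\alpha_j'=\alpha_j\gamma_r/\gamma_j$. From $\ln(\gamma_r/\gamma_j)\ge1-\gamma_j/\gamma_r$ we obtain
$$
A'\ln\alpha_j'\ge\chi A\ln\alpha_j+A(\chi-\chi_j)-\sigma^2(\alpha_j-1-\ln\alpha_j).
$$
Multiply by $c_j$, sum, and add (13). The terms $\chi-\chi_j$ cancel. By (17) and $\sigma^2u_0=\rho\tau^2$,
$$
\mathcal L'-\mathcal L\ge\sigma_0^2-A-\varepsilon\mathcal L-\rho\tau^2\int_0^T(1-1/\alpha)\,dt. \tag{19}
$$

We claim that each of the three subtracted terms is $\lesssim\omega$, where $\omega=\sqrt\eta\,\sigma_0^2(1+\varepsilon/\rho)$.

By (18), either $\varepsilon\tau^2\lesssim\eta\sigma_0^2$ or $\varepsilon\tau^2\lesssim\nu/\rho$. In the latter case $\varepsilon\tau^2\lesssim(\nu\tau^2\varepsilon/\rho)^{1/2}$. So in both cases $A\lesssim\varepsilon\tau^2\lesssim\omega$.

Next, (17) gives
$$
\mathcal L\le\tau^2\Big(1+\int_0^T\frac{dt}\alpha\Big)\le\tau^2\Big(1+H+\frac{\ln(1/\rho)}{u(H)}\Big).
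$$
The quantity $\tau^2/u(H)$ is at most both $\nu/\rho$ and $C\tau^2$, hence at most $C(\nu\tau^2/\rho)^{1/2}$. Since $\sqrt\rho\ln(1/\rho)\le1$, it follows that $\varepsilon\mathcal L\lesssim\omega$.

The last term of (19) is at most $\rho\tau^2h\zeta(h)+\rho\tau^2(T-h)$. The first part is $\lesssim\eta\sigma_0^2$. By (16), the second part is at most both $\nu/\rho$ and $C(\rho+\varepsilon)\tau^2$, whose geometric mean is $\lesssim\omega$. This proves the claim.

We have shown that $\mathcal L'-\mathcal L\ge\sigma_0^2[1-C\sqrt\eta(1+\varepsilon/\rho)]$. By (11), $A'-A=\sigma^2(1-\varepsilon/\rho)$. Therefore $\mathcal L-C\sqrt\eta\,\sigma_0^2A/\sigma^2$ increases by at least $\sigma_0^2(1-2C\sqrt\eta)$ per update. For small $\eta$ this contradicts its boundedness. ∎

For (b), let $G_*(t)=\int_1^2a\,\mathbb E\,m_v^2\,da\le G(t)$. By (5) and (11), $V_j'/V_j=\int_{I_j}G\big/\int_{I_j}\alpha^{-2}$. Since $\alpha\ge1$, saturation implies that
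$$
\text{for each }j\ge1,\quad G_*(t)\le1\ \text{ for some }t\in[t_j,t_{j-1}]. \tag{20}
$$
This is the only consequence of saturation that we use. The next lemma shows that it fails when a short interval lies next to a steep magnetization.

**Lemma 4.** *Let $U\ge1$ and $t\le H+1$. Suppose that $u\le1$ on $[0,t-U^{-2})$, that $u\le U$ on $[0,t)$, and that $u(t+U^{-2})\ge U$. Then $G_*(t)\gtrsim U$.*

*Proof.* For $a\in[1,2]$, (7) gives $m(t,2/U)\ge\mathbb E\tanh(a(2+z))\ge1/2$. Hence $\int_0^{2/U}m_v^2\,dv\ge U/8$. It remains to bound the density of $X_t$ below on $[0,2]$.

By Girsanov's formula, this density is the $\mathcal N(a,1+t)$ density times the conditional mean of the likelihood ratio under the driftless law. Under that law, given $X_t=v$, the process is a Brownian bridge from a Gaussian initial point. Its drift at time $s$ has mean absolute value $\lesssim1+(t-s)^{-1/2}$. By Jensen's inequality, the conditional mean is at least
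$$
\exp\Big(-C\int_0^t\big[u^2+u+u\,(t-s)^{-1/2}\big]\,ds\Big).
$$
The hypotheses bound the integral by an absolute constant. ∎

*Proof of the bound in (b) for $R=\infty$.* Take a fixed point satisfying (20). By (11), $\varepsilon=\rho$ and $\chi_j=1-\sigma^2/A_j$. Thus (13) becomes
$$
\sigma_0^2+\sigma^2=\rho\tau^2+A(1-\ln2)+\sigma^2\sum_{j<r}c_j(\alpha_j-1).
$$
By (16) and (17),
$$
\sigma_0^2\lesssim\rho\tau^2\le\sigma_0^2+\sigma^2. \tag{21}
$$
It suffices to prove that
$$
\rho\gtrsim\min(u_j,1/u_j)\qquad\text{for every }j. \tag{22}
$$
Indeed, $u_j=\rho\tau^2/\nu_j$ and $\sigma^2\le\nu_j$, so (21) and (22) give
$$
\tau^2\lesssim\max\{\nu_j,(\rho\tau^2)^2/\nu_j\}\lesssim\max\{\nu_j,\sigma_0^4/\nu_j\}.
$$

We first show that, for every $M$ above an absolute constant,
$$
u_j<M\quad\Longrightarrow\quad\rho\ge c(M)\,u_j, \tag{23}
$$
where $c(M)>0$ depends only on $M$. If $u(H)<M$, this follows from (14). Otherwise let $J$ be the largest index with $u_J\ge M$, and put $h=t_J\le H$ and $\ell=M^{-2}$. It is enough to treat $j=J+1$.

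Suppose that $h<\ell$ or $u(h-\ell)<\min(1,u_{J+1})$. Then Lemma 4 applies with $U=M$ at every point of $[t_{J+1},h]$, contrary to (20). Hence $h\ge\ell$, and $u\ge u_{J+1}/M$ on $[h-\ell,h)$.

Let $a\in[1,2]$ and $t\in[h-\ell,h-\ell/2]$. By (7) and (8), $m(t,2/M)\ge1/2$ and $m_v\lesssim M$. Since $\int_0^{2/M}mm_v\,dv\ge1/8$, we have $mm_v\ge M/32$ on a subset of $[0,2/M]$ of measure $\gtrsim1/M$.

Start a Brownian motion from the density $\varphi(v-a)-\varphi(v+a)$ on $v>0$, and kill it at zero. Its density at time $t$ is the difference of the $\mathcal N(\pm a,1+t)$ densities, which is $\gtrsim v$ on $[0,2]$. It therefore gives this subset mass at least $c(M)$. The drift of $X$ is at most $2M$ before time $h$. By Girsanov's formula and the Cauchy–Schwarz inequality, the killed process $X$ also gives the subset mass at least some $c(M)>0$. Inserting (9) into the equality in (12), we obtain $\rho=\varepsilon\ge c(M)u_{J+1}$. This proves (23), and with it (22) whenever $u_j<1$.

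For the remaining indices, let $J$ now be the largest index with $u_J\ge1$, and put $U=u_J$ and $h=t_J$. We must show that $\rho\gtrsim1/U$. By (23), we may assume that $U$ exceeds a large absolute constant. By (14), we may assume that $u(H)>U$, so that $J\ge1$ and $h\le H$.

Lemma 4 gives $G_*\gtrsim U$ on $[t_J,t_{J-1}]\cap[h,h+U^{-2}]$. By (20), $I_J$ must then have length at least $U^{-2}$. Consequently $W(h)\ge\int_{I_J}G\gtrsim1/U$. On the other hand, the fixed point equations give
$$
\mathcal E(h)=1-\frac{\sigma_0^2}{\tau^2}+\int_0^h\frac{dt}{\alpha^2}\ge1+h-\frac{\sigma_0^2}{\tau^2}-2h\zeta(h).
$$
Here $\sigma_0^2/\tau^2\lesssim\rho$ by (21), and $\zeta(h)\lesssim\rho$ by (23). Using (10),
$$
1/U\lesssim W(h)=D-\mathcal E(h)\le U^{-2}+C\rho .
$$
Since $U$ is large, $\rho\gtrsim1/U$. ∎

*Proof of the theorem for finite $R$.* Fix $\sigma$, $\sigma_0$ and $(x_j)$. Every integrand in (4) is at most $2a\,\mathbb E(1-f_r)$. By (7) with $h=0$, these functions have a common integrable bound on any compact set of states with $\tau\ge\sigma_0$. On such a set, the map (4) converges uniformly to the continuous map with $R=\infty$.

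Suppose that (a) fails with $c=\eta$ along a sequence $R\to\infty$. The bound $|f_r|\le\tanh|a\theta_r|$ shows that, for large $R$, bounded $\tau$ and $\tau'$ force bounded $A$. Since $V_j\le A/x_j$, the tails of the offending trajectories lie in one compact set. A diagonal limit gives a trajectory for $R=\infty$ with $\tau_n^2\le\eta\Lambda\sigma_0^2$ for all $n$, which we have excluded.

For existence in (b), add $\iota\in(0,1)$ to each $V_j'$ in (4). The resulting map has bounded range, so it has a fixed point by Brouwer's theorem. At this point the unperturbed ratios satisfy $V_j'/V_j<1$. Any limit point as $\iota\to0$ is therefore saturated. The map (4) also preserves positivity of each $V_j$. Along a convergent trajectory with $V_j>0$, a limiting ratio above one would force geometric growth, so the limit is saturated.

Next we show that $\tau$ stays bounded over fixed points as $R\to\infty$. Suppose that $\tau\to\infty$. We keep the symbols $\mathcal E,W,D,\chi,\varepsilon$ for the untruncated integrals. The fixed point equations say that the versions of $\mathcal E(0)$ and $\chi$ truncated to $[1/(R\tau),R/\tau]$ equal $1-\sigma_0^2/\tau^2$ and $1-\rho$. In particular, $\mathcal E(0)\ge1-\sigma_0^2/\tau^2$ and $\rho\ge\varepsilon$. Along a subsequence, one of three cases occurs.

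- If $u_0\to0$, then $m\to0$ by (7). The truncated equation for $\mathcal E(0)$ forces $R/\tau$ to be bounded. But $A\le\sigma^2+R^2/2$, so $u_0=\tau^2/A$ is bounded below, a contradiction.

- If $u_0$ has a finite positive limit, then $\rho=\sigma^2u_0/\tau^2\to0$. By (7), $\mathbb E\,z\tanh(x_ru_0az)\le\kappa(a)\le u_0a$. Thus (12) bounds $\varepsilon$ away from zero, a contradiction.

- If $u_0\to\infty$, then $m(0,\cdot)\to\operatorname{sgn}$. As $\int_0^\infty4aQ(a)\,da=1$, the truncated equation for $\mathcal E(0)$ forces $R/\tau\to\infty$. The truncated $\chi$ then has lower limit at least $\int_0^\infty2\varphi=1$, so $\rho\to0$. However, (7) and (10) give $\mathcal E(0)=D-W(0)\le1+(x_ru_0)^{-2}-c/u_0$. Hence $A=\tau^2/u_0\lesssim\sigma_0^2$ eventually, which contradicts $\rho\to0$.

So $\tau$ is bounded, and as before so is $A$. Condition (20) holds at saturated fixed points for large $R$, and it is preserved under limits. Every limit point is thus a fixed point for $R=\infty$ that satisfies (20). The bound already proved gives (b), after doubling the constant. ∎

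*Proof of the proposition.* Let $\mathbf b$ be a sample from the assumed posterior. Given $S$ and $\mathbf y$, the residual $\|\mathbf y-S(\mathbf a\circ\mathbf b)\|$ is stochastically increasing in $\sigma$. For $\sigma=\sigma_0$, Bayes' rule shows that it has the law of $\sigma_0\|\boldsymbol\xi\|$. Thus $\|S(\mathbf a\circ(\mathbf b-\mathbf b^0))\|\le3\sigma_0\sqrt N$ with probability tending to one.

Split the users with $a_k\le\sigma_0$ into consecutive blocks of at most $N$, all but the last of size $N$. With probability tending to one, each of the finitely many corresponding submatrices of $S$ has norm at most $3$. These users contribute at most $6\sigma_0\sqrt N\sum_{i\ge0}e^{-i}\le10\sigma_0\sqrt N$ to the norm above. So the restriction $\mathbf d$ of $\mathbf a\circ(\mathbf b-\mathbf b^0)$ to the other users satisfies $\|S\mathbf d\|\le13\sigma_0\sqrt N$.

Fix $q\ge\sigma_0^2$ and condition on $\mathbf b^0$. The number of possible $\mathbf d$ with $Nq\le\|\mathbf d\|^2\le2Nq$ is at most
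$$
e^{2N}\prod_{a_k>\sigma_0}\big(1+e^{-4a_k^2/q}\big)\le C^N(q/\sigma_0^2)^{(N\ln2)/2}.
$$
For each of them, the coordinates of $S\mathbf d$ are independent. Each has variance at least $q$ and is a sum of independent terms bounded by $2R/\sqrt N$. For large $N$, the Berry–Esseen theorem gives $\mathbb E\exp(-(S\mathbf d)_\mu^2/\sigma_0^2)\lesssim\sigma_0/\sqrt q$. By Markov's inequality,
$$
\mathbb P\big(\|S\mathbf d\|\le13\sigma_0\sqrt N\big)\le C^N(q/\sigma_0^2)^{-N/2}.
$$
Since $\ln2<1$, a union bound over $\mathbf d$ and over the finitely many dyadic $q\le2R^2$ shows that $\|\mathbf d\|^2\lesssim N\sigma_0^2$ with probability tending to one.

The weak users have total power $\lesssim N\sigma_0^2$, and $\|\mathbf d\|^2/N$ is bounded. Hence $\limsup_N N^{-1}\sum_ka_k^2\,\mathbb P(b_k\ne b_k^0)\lesssim\sigma_0^2$. Whenever $\hat b_k$ is wrong, $b_k$ is wrong with conditional probability at least $1/2$. This proves the proposition. ∎

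We have not proved that (4) converges, and the upper bound is specific to the profile (1). The lower bound concerns the long-time behavior with fixed $\sigma$ and $(x_j)$. It does not cover stopping during the transient, or detectors that estimate $\tau$ from the residual and retune themselves, such as that of [14]. The example shows that no fixed number of RSB steps with fixed parameters can replace such tuning.
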